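# Optimal Deterministic Complexity Without Function Evaluations on Unbounded Convex Surfaces of Revolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grapiglia and Stella showed that, on any complete Riemannian manifold, $\mathcal O(\epsilon^{-2})$ gradient evaluations and no function evaluations suffice to find an $\epsilon$-stationary point of a lower bounded function with Lipschitz gradient field. We determine how far deterministic methods can improve this bound on rotationally symmetric planes of nonnegative curvature. For every such surface we prove upper and lower bounds that match up to constant factors in the count and in $\epsilon$. Let $2\pi\phi(r)$ be the length of the circle at distance $r$ from the pole. The order $\epsilon^{-2}$ is optimal if and only if $\phi(r)=\Omega((r/\log r)^{1/3})$. If $\phi(r)$ grows like $r^\beta$ with $0\le\beta<1/3$, the optimal order is $\epsilon^{-(1-\beta)/(1-2\beta)}|\log\epsilon|$, logarithm included. The method attaining these orders does not need the Lipschitz constant. A variant needs $\mathcal O(\epsilon^{-2+1/d}|\log\epsilon|)$ evaluations on any manifold of dimension $d\ge2$ that has a single end, provided this end is cylindrical.

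**Keywords:** Riemannian Optimization; Gradient-Only Methods; Lower Complexity Bounds

## 1 Introduction

Given a complete Riemannian manifold $M$ and a differentiable function $f:M\to\mathbb R$, the Riemannian gradient method iterates

$$x_{k+1}=\exp_{x_k}(-t_k\operatorname{grad}f(x_k)),\qquad k\ge0.$$

Suppose that $f$ is bounded from below and has a Lipschitz gradient field. Then standard stepsizes produce an *$\epsilon$-stationary point*, meaning a point with $\|\operatorname{grad}f\|\le\epsilon$, in $\mathcal O(\epsilon^{-2})$ iterations [1, 3]. Building on WNGrad [12], Grapiglia and Stella [7] obtained the same order with stepsizes that use neither the values of $f$ nor the Lipschitz constant. This is the conservative version of their method. The same order was later proved for a Riemannian AdaGrad-Norm method [2]. The bound in [7] does not depend on the manifold, and we ask on which manifolds another method without function evaluations can do better.

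In Euclidean space no deterministic method can. In high dimension the order $\epsilon^{-2}$ is optimal even with function values [5]. Without them, Chewi, Bubeck and Salim [6] proved that it is optimal for deterministic methods in every dimension. Faster methods are known when the setting is changed. With function values, the deterministic complexity on $\mathbb R^2$ is $\Theta(\epsilon^{-1})$ [9], and the cube is treated in [4, 11]. With gradients alone, Zhou, Sugiyama and Suzuki [13] recently obtained $\mathcal O(\epsilon^{-1})$ on the unit square. Further Euclidean results appear in [14, 15].

The hard functions in [6] depend on one coordinate, so that lower bound extends to every product $\Sigma\times\mathbb R$. One might expect it to hold on every noncompact manifold. In this paper we show that it does not. We find the optimal deterministic complexity for all metrics $dr^2+\phi(r)^2d\theta^2$ of nonnegative curvature on the plane (Theorems 3.5 and 4.5). Some instances are listed below.

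| Surface | Growth of $\phi(r)$ | Optimal number of gradient evaluations |
|---|---|---|
| Euclidean plane (known, [6]) | $r$ | $\Theta(\epsilon^{-2})$ |
| $z=x^2+y^2$ | $r^{1/2}$ | $\Theta(\epsilon^{-2})$ |
| $z=(x^2+y^2)^2$ | $r^{1/4}$ | $\Theta(\epsilon^{-3/2}\log(1/\epsilon))$ |
| $z=(x^2+y^2)^3$ | $r^{1/6}$ | $\Theta(\epsilon^{-5/4}\log(1/\epsilon))$ |
| Cigar, $\phi=\tanh$ | $1$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |

Every exponent in $[1,2]$ occurs. The bound of [7] is optimal exactly when $\liminf_{r\to\infty}\phi(r)^3(\log r)/r>0$. We know of no earlier noncompact example on which a deterministic method without function evaluations beats $\epsilon^{-2}$ under these assumptions.

The improvement has the following source. If a disc around the pole contains no $\epsilon$-stationary point, then the minimum of $f$ over the circle of radius $r$ decreases with $r$ and the maximum increases. Their difference therefore grows at least like $\epsilon r$. On a thin surface a Lipschitz gradient keeps this difference below a multiple of $\phi(r)^2$. The difference can be measured from gradients on a single circle, so bisection locates a place where its growth stalls.

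To search near that place, we use the cut-and-flow scheme of Bubeck and Mikulincer [4] with integrated gradients in place of function values. This local step is a counterpart of the bound for the square in [13], and we do not claim it as new. The lower bound uses a resisting oracle that moves a circle of undecided gradients outward, while preserving its earlier answers by small corrugations in the spirit of convex integration [8]. Its last step, which keeps the function bounded from below, adapts the construction in [6].

Section 2 fixes the model and collects three preliminary facts. Section 3 presents the method and its analysis. Section 4 proves the matching lower bound and derives the explicit orders.

## 2 Notation and Preliminary Inequalities

Let $M$ be a connected complete Riemannian manifold. Fix $x_0\in M$ and $L,\Delta>0$. We consider functions satisfying the following assumptions.

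**A1.** The gradient field of $f$ is $L$-Lipschitz. That is, $\|P_\gamma\operatorname{grad}f(p)-\operatorname{grad}f(q)\|\le L\,\ell(\gamma)$ for every geodesic $\gamma$ from $p$ to $q$, where $P_\gamma$ is parallel transport and $\ell$ is length.

**A2.** $f(x_0)-\inf_M f\le\Delta$.

By approximation with broken geodesics, the inequality in A1 extends to all piecewise smooth curves. A1 holds whenever the gradient is locally Lipschitz and $\|\operatorname{Hess}f\|\le L$ almost everywhere. All bounds on second derivatives below are meant in this sense.

A *deterministic method without function evaluations* chooses points $x_1,x_2,\ldots\in M$ and receives $\operatorname{grad}f(x_k)$ after choosing $x_k$. Each choice may depend on $M,x_0,L,\Delta,\epsilon$ and on the previous answers. Its cost is the first $k$ with $\|\operatorname{grad}f(x_k)\|\le\epsilon$. We write $\mathcal N(\epsilon)$ for the smallest worst-case cost of such a method over the functions satisfying A1 and A2.

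Except in Theorem 3.6, we assume the following about $M$.

**A3.** $M$ is $\mathbb R^2$ with a smooth metric given in polar coordinates by $dr^2+\phi(r)^2d\theta^2$, where $\phi$ is concave and positive on $(0,\infty)$.

The curvature is $-\phi''/\phi$, so concavity means nonnegative curvature. Since $\phi(0)=0$ and $\phi'(0)=1$, we have

$$0\le\phi'(r)\le\frac{\phi(r)}r\le1,\qquad \phi(r/2)\ge\frac{\phi(r)}2. \tag{1}$$

In the orthonormal frame $(\partial_r,\partial_\theta/\phi)$, the gradient of a function $F$ is $(F_r,F_\theta/\phi)$, and the entries of its Hessian are

$$F_{rr},\qquad \frac{F_{r\theta}}{\phi}-\frac{\phi'F_\theta}{\phi^2},\qquad \frac{F_{\theta\theta}}{\phi^2}+\frac{\phi'F_r}{\phi}. \tag{2}$$

For $0<\delta<\phi(1)^2$, define

$$R(\delta)=\inf\{r\ge1:\phi(r)^2\le\delta r\},\qquad W(\delta)=\phi(R(\delta)),$$

with $R(\delta)=W(\delta)=\infty$ if the set is empty. When they are finite, $W(\delta)^2=\delta R(\delta)$. The complexity will be expressed through the nonincreasing function

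$$\Psi(\delta)=\min\left\{\frac1{\delta^2},\ \frac{W(\delta)}{\delta}\log\frac1\delta\right\}. \tag{3}$$

We write $\operatorname{osc}_S f=\max_Sf-\min_Sf$ and $t_+=\max\{t,0\}$.

**Lemma 2.1.** *Under A1, for all $p\in M$ and $v\in T_pM$,*

$$f(\exp_p v)\le f(p)+\langle\operatorname{grad}f(p),v\rangle+\tfrac L2\|v\|^2.$$

*Proof.* This is Lemma 2.1 in [1]. □

**Lemma 2.2.** *Suppose that A1 and A3 hold. If $\phi'(r)\le1/2$, then the oscillation of $f$ on the circle of radius $r$ is at most $15L\phi(r)^2$.*

*Proof.* Write $\phi=\phi(r)$, $\kappa=\phi'(r)$ and $G(\theta)=f_r+if_\theta/\phi$. The covariant derivative of the gradient with respect to $\theta$ corresponds to $G'+i\kappa G$. Hence $e^{i\kappa\theta}G(\theta)$ is $L\phi$-Lipschitz on $\mathbb R$. As $G$ is $2\pi$-periodic and $0\le\kappa\le1/2$,

$$4\kappa|G(\theta)|\le|e^{2\pi i\kappa}-1|\,|G(\theta)|\le2\pi L\phi .$$

Therefore $|G'|\le L\phi+\kappa|G|\le3L\phi$. At a minimizer $\theta_*$ of $f$ on the circle we have $f_\theta=0$, so $|f_\theta|\le3L\phi^2|\theta-\theta_*|$. Integrating over an angle of at most $\pi$ gives the bound $\frac32\pi^2L\phi^2\le15L\phi^2$. □

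Let $Z$ be a finite list of real numbers, counted with multiplicity, and let $\lambda>0$. We call $t\in\mathbb R$ *$\lambda$-clear of $Z$* if

$$\#\{z\in Z:|z-t|<\varrho\}\le\varrho/\lambda\qquad\text{for all }\varrho>0.$$

In that case the same bound holds with $|z-t|\le\varrho$, and every entry of $Z$ is at distance at least $\lambda$ from $t$. Moreover, $t$ is $\lambda$-clear of every sublist. The next lemma is a case of the Hardy–Littlewood maximal inequality [10].

**Lemma 2.3.** *The points that are not $\lambda$-clear of $Z$ form an open set of measure at most $6\lambda\,\#Z$.*

*Proof.* Openness is immediate. Each such point is the center of an open interval whose radius is less than $\lambda$ times the number of entries it contains. Cover a compact subset by finitely many of these intervals. Then select disjoint ones whose triples still cover it. The triples have total length at most $6\lambda\,\#Z$. □

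## 3 A Bisection Method and Its Worst-Case Complexity

Assume A3 and $\epsilon\le\phi(1)^2/2$. For a tolerance $\delta\le\epsilon$ with $W(\delta/500)<\infty$, put

$$w=W(\delta/500),\qquad n=\lfloor500w/\delta\rfloor,\qquad\tau=\delta w/32. \tag{4}$$

Then $w\ge2\delta$ and $nw\le R(\delta/500)$, so $\phi\le w$ on $[0,nw]$. Define circles and bands by

$$\Gamma_k=\{r=kw\},\qquad B_k=\{kw\le r\le(k+1)w\}.$$

The method uses two subroutines, constructed in Lemmas 3.1–3.3. For a function $g$, the first returns an estimate $\hat o_k\ge0$ of $\operatorname{osc}_{\Gamma_k}g$. The second returns a sign $\sigma(g,k)\in\{-1,1\}$, always with $\sigma(g,0)=1$. It points to a neighboring circle on which the minimum of $g$ is lower.

**Algorithm 1. Oscillation Bisection Method**

*The method stops as soon as it evaluates a gradient of $f$ of norm at most $\epsilon$.*

**Step 0.** Set $j:=0$.

**Step 1.** Set $g=2^{-j}f$ and $\delta=2^{-j}\epsilon$. If $W(\delta/500)=\infty$, give up. Otherwise define $w,n,\tau$ by (4).

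**Step 2.** Call an index $k$ *high* if $\hat o_k\ge k\tau$, so that $0$ is high. If $n$ is high, go to Step 5. Otherwise find by bisection a high index $k<n$ such that $k+1$ is not high.

**Step 3.** Compute $\sigma(g,k)$ and $\sigma(-g,k)$. If both equal $1$, go to Step 5. Otherwise choose $u\in\{g,-g\}$ with $\sigma(u,k)=-1$.

**Step 4.** Compute $\sigma(u,0)$. Find by bisection an index $i<k$ with $\sigma(u,i)=1$ and $\sigma(u,i+1)=-1$.

**Step 5.** Set $j:=j+1$ and go to Step 1.

We will show that Step 5 cannot be reached once $2^j\ge L$. In the next three lemmas $g$ has a $1$-Lipschitz gradient field. A procedure *succeeds* if it evaluates a gradient of $g$ of norm at most $\delta$. The procedures are also defined when the Lipschitz bound fails, and their costs obey the same estimates. The constants in these estimates are absolute.

**Lemma 3.1.** *Let $s\ge2\delta$ and $\tau_s=\delta s/32$, and let $\gamma$ be a piecewise smooth curve of length at most $60s$. With $\mathcal O(s/\delta)$ gradient evaluations one either succeeds or obtains:*

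*(a) a number $\hat o\ge0$ with $|\hat o-\operatorname{osc}_\gamma g|\le\tau_s$, and a point $y\in\gamma$ with $g(y)\le\min_\gamma g+\tau_s$;*

*(b) a path of length at most $s/2$ from $y$ to a point $z$, along which $g$ is nonincreasing, with $g(z)\le g(y)-4\tau_s$.*

*Proof.* Evaluate the gradient along $\gamma$ at spacing $\delta/4000$. Transport each value in parallel up to the next node, and integrate the resulting field against $\dot\gamma$. This gives a continuous approximation of $g(\gamma(\cdot))-g(\gamma(0))$ with error at most $60s\delta/4000\le\tau_s/2$. Its oscillation and any of its minimizers satisfy (a).

For (b), take $\lfloor s/(2\delta)\rfloor\ge s/(4\delta)$ geodesic steps of length $\delta$ from $y$, each in the direction of the negative gradient. If $v=\operatorname{grad}g(x)$ has norm greater than $\delta$, Lemma 2.1 gives

$$g\big(\exp_x(-tv/\|v\|)\big)\le g(x)-t\delta/2,\qquad0\le t\le\delta.$$

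By A1, the derivative of $g$ along this step is at most $-\|v\|+t<0$. The total decrease is at least $\delta s/8=4\tau_s$. □

The next lemma is the cut-and-flow step, with a margin that absorbs the integration error.

**Lemma 3.2.** *Given $0\le k<n$ and $x\in B_k$, there is a procedure that uses $\mathcal O(w/\delta)$ gradient evaluations and succeeds whenever*

$$g(x)<\min_{\Gamma_k\cup\Gamma_{k+1}}g-\tau. \tag{5}$$

*Proof.* Let $\Phi:[0,w]^2\to B_k$ send $(y_1,y_2)$ to the point with polar coordinates $(kw+y_1,2\pi y_2/w)$. This map is onto, $2\pi$-Lipschitz, and open on the interior of the square. Thus $\partial\Phi(Q)\subset\Phi(\partial Q)$ for every closed subsquare $Q$.

Assume (5). We construct squares $Q_i$ of side $s_i=2^{-i}w$ and points $z_i\in\Phi(Q_i)$ such that

$$g(z_i)<\min_{\partial\Phi(Q_i)}g-\tau_{s_i}. \tag{6}$$

This holds for $Q_0=[0,w]^2$ and $z_0=x$.

Suppose that $s_i\ge2\delta$. Take a planar curve that goes from a preimage of $z_i$ in $Q_i$ to the center of $Q_i$, and then around each of the four quarters of $Q_i$. Its length is at most $9s_i$, so its image $\gamma$ has length at most $60s_i$. Apply Lemma 3.1 to $\gamma$ with $s=s_i$. Unless it succeeds, we get

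$$g(y)\le g(z_i)+\tau_{s_i}<\min_{\partial\Phi(Q_i)}g.$$

Hence the path from $y$ to $z$ stays in $\Phi(Q_i)$. Set $z_{i+1}=z$, and let $Q_{i+1}$ be a quarter whose image contains $z$. Since $g(z)\le\min_\gamma g-3\tau_{s_i}$ and $\partial\Phi(Q_{i+1})\subset\gamma$, condition (6) is preserved.

Once $s_i<2\delta$, evaluate the gradient on a $\delta$-net of $\Phi(Q_i)$ with $\mathcal O(1)$ points. By (6), $g$ has a critical point in $\Phi(Q_i)$, so one of these evaluations succeeds.

Without (5) we run the same steps, and stop if some $z$ falls outside $\Phi(Q_i)$. In all cases the cost is $\mathcal O(1+\sum_is_i/\delta)=\mathcal O(w/\delta)$. □

**Lemma 3.3.** *Given $0\le k<n$, with $\mathcal O(w/\delta)$ gradient evaluations one either succeeds or obtains a sign $\sigma=\sigma(g,k)$, equal to $1$ if $k=0$, such that*

$$\min_{\Gamma_{k+\sigma}}g\le\min_{\Gamma_k}g-2\tau. \tag{7}$$

*Proof.* Lemma 3.1 with $\gamma=\Gamma_k$ and $s=w$ gives $z$ with $g(z)\le\min_{\Gamma_k}g-3\tau$ and $|r(z)-kw|\le w/2$. Let $\sigma=1$ if $r(z)\ge kw$, and $\sigma=-1$ otherwise. Apply Lemma 3.2 to $z$ and the band between $\Gamma_k$ and $\Gamma_{k+\sigma}$. If it does not succeed, then

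$$\min_{\Gamma_k\cup\Gamma_{k+\sigma}}g\le g(z)+\tau\le\min_{\Gamma_k}g-2\tau,$$

which implies (7). □

The estimate $\hat o_k$ in Algorithm 1 is the one given by Lemma 3.1(a) for $\gamma=\Gamma_k$ and $s=w$.

**Theorem 3.4.** *Suppose that A1 and A3 hold and that $\epsilon\le\phi(1)^2/2$. Let $\delta_*=\epsilon/(500\max\{1,2L\})$, and assume that $W(\delta_*)<\infty$. Then Algorithm 1 finds an $\epsilon$-stationary point with at most*

$$C\,\frac{W(\delta_*)}{\delta_*}\log\frac{W(\delta_*)}{\delta_*} \tag{8}$$

*gradient evaluations, where $C$ is an absolute constant.*

*Proof.* Consider the first $j$ with $2^j\ge L$. In this round $g$ has a $1$-Lipschitz gradient field and $\delta/500\ge\delta_*$. Suppose that the method has not stopped by the end of the round. Write $o_k=\operatorname{osc}_{\Gamma_k}g$.

By (1), $\phi'(nw)\le1/n\le1/2$. Lemma 2.2, (4) and $w\ge2\delta$ give

$$o_n\le15w^2<\tfrac{499}{32}w^2\le(n-1)\tau. \tag{9}$$

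Thus $n$ is not high, and Step 2 produces $k$ with $\hat o_{k+1}-\hat o_k<\tau$. It follows that $o_{k+1}-o_k<3\tau$.

If both signs in Step 3 were $1$, then (7) for $g$ and for $-g$ would give $o_{k+1}-o_k\ge4\tau$. So Step 4 is reached. For its index $i$, (7) gives

$$\min_{\Gamma_{i+1}}u<\min_{\Gamma_i}u<\min_{\Gamma_{i+1}}u,$$

a contradiction.

Each round makes $\mathcal O(\log n)$ subroutine calls, each of cost $\mathcal O(w/\delta)$. From one round to the next, $w$ does not decrease and $\delta$ is halved. Summing the costs gives (8). □

Theorem 3.4 does not use A2. Under A2 we can combine Algorithm 1 with the method of [7].

**Theorem 3.5.** *Under A3 there is a constant $C$, depending on $L$ and $\Delta$, such that*

$$\mathcal N(\epsilon)\le C\,\Psi(\epsilon/C)$$

*for all sufficiently small $\epsilon$. This bound is attained by a method that knows neither $L$ nor $\Delta$.*

*Proof.* Alternate the evaluations of Algorithm 1 with those of the conservative method of [7], started at $x_0$ with $b_0=b_{\min}=1$. By Theorem 3.7 in [7], the latter needs $\mathcal O(\epsilon^{-2})$ evaluations. Its constant is bounded in terms of $L$, $\Delta$ and $\|\operatorname{grad}f(x_0)\|$, and Lemma 2.1 gives $\|\operatorname{grad}f(x_0)\|^2\le2L\Delta$.

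If $W(\delta_*)\ge1/\delta_*$, then $\Psi(\delta_*)=\delta_*^{-2}$ and this bound suffices. Otherwise the logarithm in (8) is at most $2\log(1/\delta_*)$, so the smaller of the two bounds is $\mathcal O(\Psi(\delta_*))$. □

An improvement over $\epsilon^{-2}$ requires neither rotational symmetry nor dimension two. In the next proof, Lemma 3.2 is replaced by a warm start in the manner of Vavasis [11].

**Theorem 3.6.** *Let $M$ have dimension $d\ge2$ and be the union of a compact domain $K$ and a Riemannian product $\Sigma\times[0,\infty)$. Suppose that the two are glued along $\partial K=\Sigma\times\{0\}$ and that $\Sigma$ is compact and connected. Then*

$$\mathcal N(\epsilon)=\mathcal O\big(\epsilon^{-2+1/d}|\log\epsilon|\big).$$

*Proof.* Let $r$ be zero on $K$ and equal to the last coordinate on the end. Replace (4) by

$$\tau=\delta^{1/d},\qquad w=32\tau/\delta,\qquad n=\lceil\operatorname{diam}(\Sigma)^2/\tau\rceil+2,$$

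and drop the test on $W$ in Step 1. Define $\Gamma_k$ and $B_k$ as before, so that $\Gamma_0=K$. Let $g$ have a $1$-Lipschitz gradient field. The hypersurface $\Gamma_n$ is totally geodesic. Lemma 2.1, applied at a minimizer of $g$ on $\Gamma_n$, gives $o_n\le\operatorname{diam}(\Sigma)^2/2<(n-1)\tau$. This replaces (9).

For a band $B_k$, evaluate the gradient on a $c\tau$-net, and at spacing $c\delta$ along one segment $\{p\}\times[kw,(k+1)w]$. Here $c>0$ is a small constant depending on $M$. This takes $\mathcal O(w\tau^{-d}+w/\delta)=\mathcal O(w/\delta)$ evaluations. Every point of the band is joined to the segment by a curve of bounded length inside the band. Integrating transported gradients therefore determines $g$ on $B_k$, up to an additive constant, with error at most $\tau/3$. This supplies Lemma 3.1(a) for the sets $\Gamma_k$. Part (b) is unchanged.

For Lemma 3.2, use the same approximation to choose $y\in B_k$ with $g(y)\le\min_{B_k}g+\tau$. Then descend from $y$ as in Lemma 3.1(b) with $s=w$. Under (5) the path cannot leave $B_k$, so it cannot achieve a decrease of $4\tau$. Hence the descent succeeds.

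The proofs of Lemma 3.3 and Theorem 3.4 now apply. A round costs $\mathcal O((w/\delta)\log n)=\mathcal O(\delta^{-2+1/d}|\log\delta|)$, and the method stops at the latest in the first round with $2^j\ge L$. □

By contrast, $\mathcal N(\epsilon)=\Theta(\epsilon^{-2})$ on the full cylinder $\Sigma\times\mathbb R$, by Theorem 4 in [6] applied to functions of the last coordinate.

## 4 A Matching Lower Bound

### 4.1 Prescribing Gradients on a Sparse Set

In this subsection $C$ denotes absolute constants. For a finite set $Z\subset\mathbb R$, define

$$\psi_Z(t)=\int_{-\infty}^t\big(1-\operatorname{dist}(s,Z)\big)_+\,ds,\qquad\psi_\emptyset=0 .$$

The derivative $\psi_Z'$ is $1$-Lipschitz, takes values in $[0,1]$, and equals $1$ on $Z$. Moreover,

$$0\le\psi_Z(t)\le\#\{z\in Z:z<t+1\}. \tag{10}$$

Let $\Omega\subset\mathbb R^2$ be a bounded open rectangle, and let $D(y)=\operatorname{dist}(y,\mathbb R^2\setminus\Omega)$. We call a finite set $P\subset\Omega$ *$\eta$-sparse* if

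$$\#\{p\in P:D(p)\le t\}\le\eta t\qquad\text{for all }t>0.$$

The following construction uses a dyadic partition of unity of Whitney type [10], modified so that its gradients vanish on $P$.

**Lemma 4.1.** *Let $P$ be $\eta$-sparse with $\eta\le1/12$. Let $g:\mathbb R^2\to\mathbb R$ satisfy $\|\nabla g\|\le K$ and $\|\nabla^2g\|\le K$, where $K\ge1$. Then there are a function $u$ with compact support in $\Omega$ and a function $\alpha:\mathbb R^2\to[0,1]$ such that*

$$\nabla u=\nabla g\ \text{ on }P,\qquad\|\nabla u-\alpha\nabla g\|\le C\eta,\qquad\|\nabla^2u\|\le CK^2.$$

*Proof.* Mollify $D$ at unit scale to obtain $\tilde D$ with $|\tilde D-D|\le1$, $\|\nabla\tilde D\|\le1$ and $\|\nabla^2\tilde D\|\le C$. Set

$$\omega=\tilde D-\psi_{\tilde D(P)}(\tilde D).$$

Then $\nabla\omega=0$ on $P$, $\|\nabla\omega\|\le1$ and $\|\nabla^2\omega\|\le C$. By (10) and sparsity, the subtracted term is at most $\eta(D+3)$. Hence

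$$D/2-2\le\omega\le D+1. \tag{11}$$

On $P$ we have $D\ge1/\eta\ge12$, so $\omega\ge4$ there.

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $j\ge1$, let

$$\chi_j=\zeta(2^{-j}\omega)-\zeta(2^{-j-1}\omega).$$

Each $\chi_j$ is nonnegative and supported in $\{2^j\le\omega\le2^{j+2}\}$. Its first and second derivatives are bounded by $C2^{-j}$, and its gradient vanishes on $P$. The sum $\sum_j\chi_j=\zeta(\omega/2)$ is at most $1$, and equals $1$ on $P$.

Let $P_j=\{p\in P:\chi_j(p)>0\}$ and $\psi_j=\psi_{g(P_j)}$. By (11), $D\le10\cdot2^j$ on $P_j$. Thus $0\le\psi_j\le\#P_j\le10\eta2^j$. Define

$$u=\sum_{j\ge1}\chi_j\,\psi_j(g),\qquad\alpha=\sum_{j\ge1}\chi_j\,\psi_j'(g).$$

The support of $u$ lies in $\{D\ge1\}$, and

$$\nabla u=\alpha\nabla g+\sum_{j}\psi_j(g)\nabla\chi_j.$$

At most three supports meet at any point, so the last sum has norm at most $C\eta$. On $P$ this sum vanishes and $\alpha=1$. Differentiating once more gives $\|\nabla^2u\|\le CK^2$. □

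Adding one such correction to reverse a gradient would make the gradient nearly vanish along the way. With two corrections it can pass around zero.

**Lemma 4.2.** *Let $P$ be $\eta$-sparse with $\eta\le1/12$, and let $\nu\in\{-1,1\}$. There is a function $U$ with compact support in $\Omega$ such that $\nabla U=(1,0)$ on $P$, $\|\nabla U\|\le C$ and $\|\nabla^2U\|\le C$. Moreover, at each point there is $\alpha\in[0,1]$ with*

$$|\partial_1U-\alpha|\le C\eta,\qquad\nu\,\partial_2U\ge\min\{\alpha,1-\alpha\}-C\eta. \tag{12}$$

*Proof.* By reflection we may take $\nu=1$. Apply Lemma 4.1 to $g_1(y)=y_2$ to get $u_1$ and $\alpha_1$. Apply it again to $g_2(y)=y_1+y_2-2u_1(y)$ to get $u_2$ and $\alpha$. Let $U=u_1+u_2$.

On $P$ we have $\nabla U=(0,1)+(1,-1)=(1,0)$. At every point, up to an error of norm at most $C\eta$,

$$\nabla U=\big(\alpha,\ \alpha_1(1-\alpha)+(1-\alpha_1)\alpha\big).$$

The second component is a convex combination of $\alpha$ and $1-\alpha$, which proves (12). The derivative bounds follow from Lemma 4.1. □

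### 4.2 The Resisting Oracle

Assume A3 and let $\delta>0$ be small. Until Theorem 4.5, $c$ and $C$ denote positive constants depending only on $\phi$.

Let $T$ be the smallest $r\ge1$ at which $\phi(r)^2\le\delta r$ or $\phi(r)\ge1/\delta$. It exists because the first condition eventually holds if $\phi$ is bounded, and the second if it is not. In this section $w=\phi(T)$. Then $T\ge\phi(1)^2/\delta$, and

$$\delta r\le\phi(r)^2\ \text{ on }[1,T],\qquad w/2\le\phi\le w\ \text{ on }[T/2,T]. \tag{13}$$

Fix a smooth, even, $2\pi$-periodic function $a$ such that $a=-1$ on $[-1,1]$, $a=1$ on $[\pi-1,\pi+1]$, and $a'>0$ on $(1,\pi-1)$. Fix a smooth $\xi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Define $\rho$ by $\rho(0)=0$ and $\rho'(r)=\min\{1,(T+1-r)_+\}$. The base function is

$$h(r,\theta)=\delta\rho(r)\big[\xi(r)a(\theta)-(1-\xi(r))\cos\theta\big].$$

It has a wide valley that descends away from the pole and a wide ridge that ascends.

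**Lemma 4.3.** *On $M$ we have $\|\operatorname{Hess}h\|\le C$ and $|h_r|\le C\delta$. Moreover,*

$$\|\operatorname{grad}h\|\ge c\delta\ \text{ on }\{r\le T\},\qquad\|\operatorname{grad}h+2\delta\partial_r\|\ge\delta\ \text{ on }\{r\ge1\}.$$

*Proof.* On $\{r\le1\}$ the function $h/\delta$ is smooth and independent of $\delta$, and it equals $-r\cos\theta$ near the pole. Since $a'(\theta)\sin\theta\ge0$, the equality $h_\theta=0$ at a point with $0<r\le1$ forces either $\sin\theta=0$, or $\xi=1$ and $a'=0$. In both cases $h_r=\pm\delta$. So $h$ has no critical point in this disc, and compactness gives the bounds there.

For $r\ge1$ we have $h=\delta\rho a$. By (13), $\delta\rho\le2\phi^2$. Together with $\phi\ge\phi(1)$, this bounds the entries (2). On $\{1\le r\le T\}$ the gradient is $\delta(a,ra'/\phi)$. Here $r/\phi\ge1$, and $a$ and $a'$ have no common zero. Finally, $|h_r|\le\delta$ for $r\ge1$, so $h_r+2\delta\ge\delta$. □

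For a small constant $\eta$, fixed in the next lemma, put

$$\lambda=4\delta/\eta,\qquad m=\lfloor w/(40\lambda)\rfloor. \tag{14}$$

Since $w\ge\phi(1)$, we have $m\ge cw/\delta$ when $\delta$ is small.

**Lemma 4.4.** *There is an absolute constant $\eta\in(0,1/12]$ with the following property. Let $T/2\le s<s'\le T$, and let $P$ be a set of at most $2m$ points in the annulus $A=\{s<r<s'\}$. Suppose that $s$ and $s'$ are $\lambda$-clear of the list of radii of these points. Then there is a function $u$ with compact support in $A$ such that*

$$\operatorname{grad}u=2\delta\partial_r\ \text{ on }P,\qquad\|\operatorname{grad}(h+u)\|\ge c\delta\ \text{ on }A,$$

*and such that $|u_r|\le C\delta$ and $\|\operatorname{Hess}u\|\le C$.*

*Proof.* Take the angles $\theta(p)$ in $[0,2\pi)$. Form the list of numbers $w(\theta(p)+2\pi l)$ with $p\in P$ and $l\in\{-1,0,1\}$. By Lemma 2.3, the points that are not $\lambda$-clear of it have measure at most $36\lambda m<w$. So we can choose $\theta_0\in[0,1]$ and $\theta_1\in[\pi,\pi+1]$ such that $w\theta_0$ and $w\theta_1$ are $\lambda$-clear of it.

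The two corresponding rays avoid $P$. They cut $A$ into the sectors $\theta_0<\theta<\theta_1$ and $\theta_1<\theta<\theta_0+2\pi$. Set $\nu=1$ on the first and $\nu=-1$ on the second, so that $\nu a'=|a'|$ on both.

In the coordinates $(r/\delta,w\theta/\delta)$ each sector is a rectangle. By clearness, at most $\delta t/\lambda=\eta t/4$ of its points of $P$ lie within distance $t$ of any one side. These points are therefore $\eta$-sparse. On each sector take $U$ from Lemma 4.2, and set

$$u(r,\theta)=2\delta^2\,U(r/\delta,w\theta/\delta).$$

Extend $u$ by zero. Its gradient on $P$ is $2\delta\partial_r$, and the upper bounds follow from (2) and (13).

On the two rays, Lemma 4.3 gives the lower bound. Inside a sector, let $F=h+u$. Using (12), $r/\phi\ge1$ and $1\le w/\phi\le2$, we obtain

$$\left|\frac{F_r}\delta-(a+2\alpha)\right|\le C_0\eta,\qquad\frac{\nu F_\theta}{\delta\phi}\ge|a'|+\min\{\alpha,1-\alpha\}-C_0\eta,$$

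where $C_0$ is absolute. Consider the continuous function

$$|a(\theta)+2\alpha|+|a'(\theta)|+\min\{\alpha,1-\alpha\},\qquad(\theta,\alpha)\in[0,2\pi]\times[0,1].$$

If its last two terms vanish, then $a=\pm1$ and $\alpha\in\{0,1\}$, so the first term is at least $1$. Hence its minimum $\mu$ is positive. With $\eta=\min\{1/12,\mu/(4C_0)\}$ we get $|F_r|+|F_\theta|/\phi\ge\mu\delta/2$. □

**Theorem 4.5.** *Under A3 there is a constant $C$, depending on $\phi$, $L$ and $\Delta$, such that*

$$\mathcal N(\epsilon)\ge C^{-1}\,\Psi(C\epsilon)$$

*for all sufficiently small $\epsilon$.*

*Proof.* Let $J=1+\lfloor\log_4(T/w)\rfloor$, which is at least $1$ by (1). Fix $N\le Jm$. We describe how to answer $N$ adaptively chosen queries $x_1,\dots,x_N$. Write $r_k=r(x_k)$, including $r_0=r(x_0)$.

**Part I: a moving circle.** Divide the queries into consecutive phases of $m$ queries. Phase $j$ has a half-open interval $I_j$, starting with $I_1=[T/2,T)$. At the end of phase $j$, let $I_{j+1}$ be the half of $I_j$ containing fewer of the radii queried so far, with ties broken arbitrarily. By induction, $I_j$ contains at most $m$ of these radii at the start of phase $j$, and at most $2m$ at its end.

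Set $s_0=T/2$. When $x_k$ is queried in phase $j$, let $s_k$ be the smallest number not below the left endpoint of $I_j$ that is $\lambda$-clear of $(r_1,\dots,r_k)$. We have

$$|I_j|\ge2^{-J}T\ge2^{J-2}w\ge Jw/2>6\lambda Jm.$$

By Lemma 2.3, $s_k$ exists and lies in $I_j$. The left endpoints never decrease and the sets of clear points shrink, so $s_k\ge s_{k-1}$.

Let

$$P_k=\{x_i:1\le i<k,\ s_{k-1}<r_i<s_k\}.$$

For $k\ge2$, both $s_{k-1}$ and $s_k$ lie in the interval of the phase containing query $k-1$. Hence $\#P_k\le2m$. Both numbers are also $\lambda$-clear of the radii of $P_k$.

**Part II: the answers.** Let $h_0=h$. If $s_k=s_{k-1}$, put $h_k=h_{k-1}$. Otherwise put $h_k=h_{k-1}+u$, where $u$ is given by Lemma 4.4 for $s_{k-1}$, $s_k$ and $P_k$. Define the vector field

$$V_k=\begin{cases}\operatorname{grad}h_k&\text{on }\{r<s_k\},\\ \operatorname{grad}h+2\delta\partial_r&\text{on }\{r>s_k\}.\end{cases}$$

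By clearness, $|r_i-s_k|\ge\lambda$ for $1\le i\le k$. We answer query $k$ with $v_k=V_k(x_k)$.

We claim that $V_k(x_i)=v_i$ for all $1\le i\le k$. Among the earlier queries, passing from $V_{k-1}$ to $V_k$ can affect only those in $P_k$. At these points both fields equal $\operatorname{grad}h+2\delta\partial_r$, by Lemma 4.4. The claim follows by induction.

The corrections are supported in disjoint annuli. So Lemmas 4.3 and 4.4 give

$$\|v_k\|\ge c_1\delta,\qquad\|\operatorname{Hess}h_N\|\le C,\qquad|\partial_rh_N|\le\kappa:=C\delta, \tag{15}$$

with constants depending only on $\phi$.

**Part III: a function with these gradients.** Let $Z=[0,r_0+1]\cup\{r_1,\dots,r_N\}$. Define $q$ and $b$ by $q(0)=b(0)=0$ and

$$q'(r)=2\min\{\delta,(r-s_N)_+\},\qquad b'(r)=\min\{1,\operatorname{dist}(r,Z)\}. \tag{16}$$

Set $F=h_N+q(r)+b(r)$. We have $b'(r_k)=0$ and $|r_k-s_N|\ge\lambda\ge\delta$ for $1\le k\le N$. Therefore

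$$\operatorname{grad}F(x_k)=V_N(x_k)=v_k.$$

Both $q$ and $b$ vanish on $[0,1]$. By (1), (2) and (15), $\|\operatorname{Hess}F\|\le C_1$, where $C_1$ depends only on $\phi$.

Take $\delta$ so small that $\kappa\le1$ and $r_0<T/2$. Then $b'\ge\kappa$ outside a set of measure at most $r_0+2+2\kappa N$. Since $h_N\ge-\kappa r$ and $q\ge0$,

$$\inf F\ge-\kappa(r_0+2+2\kappa N).$$

Also $F(x_0)=h_N(x_0)\le\kappa r_0$. Hence

$$F(x_0)-\inf F\le2\kappa(r_0+1)+2\kappa^2N. \tag{17}$$

There is thus a constant $c_2>0$, depending on $\phi,L,\Delta$, such that $f=(L/C_1)F$ satisfies A1 and A2 whenever $N\le c_2\delta^{-2}$ and $\delta$ is small.

**Part IV: the count.** Set $\delta=2C_1\epsilon/(Lc_1)$ and $N=\min\{Jm,\lfloor c_2\delta^{-2}\rfloor\}$. Run any deterministic method against the answers $(L/C_1)v_k$, and construct $f$ as above. On $f$ the method makes the same $N$ queries. By (15), every gradient it receives has norm at least $2\epsilon$. So $\mathcal N(\epsilon)>N$.

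If $w=1/\delta$, then $Jm\ge m\ge c\delta^{-2}$. Otherwise $w=W(\delta)$ and $T/w=w/\delta\ge\phi(1)/\delta$, so

$$Jm\ge c\,\frac{W(\delta)}{\delta}\log\frac1\delta.$$

In both cases $N$ is at least a constant multiple of $\Psi(\delta)$. □

### 4.3 Explicit Orders

**Corollary 4.6.** *Suppose that A3 holds and that $\phi(r)=\Theta(r^\beta)$ as $r\to\infty$, where $\beta\in[0,1]$. Then*

$$\mathcal N(\epsilon)=\begin{cases}\Theta\left(\epsilon^{-\frac{1-\beta}{1-2\beta}}\,|\log\epsilon|\right),&0\le\beta<1/3,\\[4pt] \Theta(\epsilon^{-2}),&1/3\le\beta\le1.\end{cases}$$

*Proof.* If $\beta<1/2$, then $R(\delta)=\Theta(\delta^{-1/(1-2\beta)})$ and $W(\delta)=\Theta(\delta^{-\beta/(1-2\beta)})$. If $\beta\ge1/2$, then $W(\delta)=\infty$ for small $\delta$. Insert these values in (3) and apply Theorems 3.5 and 4.5. □

The convex surface $z=(1+x^2+y^2)^{p/2}$, with $p\ge1$, has $\beta=1/p$. For $p>3$ its exponent is $(p-1)/(p-2)$, which takes every value in $(1,2)$.

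**Corollary 4.7.** *Under A3, $\mathcal N(\epsilon)=\Theta(\epsilon^{-2})$ if and only if*

$$\liminf_{r\to\infty}\frac{\phi(r)^3\log r}{r}>0. \tag{18}$$

*Proof.* Let $E(\delta)=\delta W(\delta)\log(1/\delta)$. By Theorems 3.5 and 4.5, $\mathcal N(\epsilon)=\Theta(\epsilon^{-2})$ is equivalent to $\liminf_{\delta\to0}E(\delta)>0$.

Assume (18). We only need to consider those $\delta$ with $\delta W(\delta)<1$. For them $R=R(\delta)$ is finite, $\delta=\phi(R)^2/R$ and $\phi(R)^3<R$. Hence $\log(1/\delta)\ge\frac13\log R$, and

$$E(\delta)\ge\frac{\phi(R)^3\log R}{3R}.$$

Since $R\to\infty$ as $\delta\to0$, this stays bounded away from zero.

Conversely, suppose that $\phi(r_i)^3(\log r_i)/r_i\to0$ for some $r_i\to\infty$. Put $\delta_i=\phi(r_i)^2/r_i$, which tends to zero. Then $W(\delta_i)\le\phi(r_i)$ and $\log(1/\delta_i)\le\log r_i+\mathcal O(1)$. So $E(\delta_i)\to0$. □

**Remark 4.8.** As in [7], the goal here is a small gradient, and Algorithm 1 may return a point with $f(x)>f(x_0)$. Any improvement over $\epsilon^{-2}$ needs this freedom when $x_0$ is not the pole. To see this, fix a smooth $\rho_0$ that vanishes near $0$, with $0\le\rho_0'\le1$ and $\rho_0'=1$ on $[r_0/2,\infty)$. Answer every query with the gradient of $-\delta\rho_0(r)$, and at the end add the function $b$ from (16). Estimate (17) holds with $\kappa=\delta$. Every query with gradient norm below $\delta$ lies in $\{r<r_0/2\}$, where the function exceeds its value at $x_0$. After scaling, this shows that also requiring $f(x)\le f(x_0)$ costs $\Omega(\epsilon^{-2})$ evaluations on every surface satisfying A3.

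## 5 Conclusions

We determined the deterministic complexity of finding an $\epsilon$-stationary point without function evaluations on every rotationally symmetric plane of nonnegative curvature. It is $\Psi(\epsilon)$, up to constant factors in the count and in $\epsilon$. The $\mathcal O(\epsilon^{-2})$ bound of Grapiglia and Stella is optimal exactly when the circles around the pole grow at least like $(r/\log r)^{1/3}$. When they grow like $r^\beta$ with $\beta<1/3$, the exponent drops to $(1-\beta)/(1-2\beta)$, and a factor $|\log\epsilon|$ is unavoidable.

These results count gradient evaluations only. Algorithm 1 uses the global shape of the surface and visits distant points, and we make no claim about its practical performance. The lower bound does not apply to randomized methods, whose complexity on these surfaces we leave open. We also leave open the optimal exponent for manifolds with one cylindrical end in higher dimension, where Theorem 3.6 gives only an upper bound.

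## References

[1] G.C. Bento, O.P. Ferreira, J.G. Melo: Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. Journal of Optimization Theory and Applications 173, 548–562 (2017)

[2] G.C. Bento, G.N. Grapiglia, M.S. Louzeiro, D. Zhang: A Riemannian AdaGrad-Norm method. arXiv:2509.19682 (2025)

[3] N. Boumal, P.-A. Absil, C. Cartis: Global rates of convergence for nonconvex optimization on manifolds. IMA Journal of Numerical Analysis 39, 1–33 (2019)

[4] S. Bubeck, D. Mikulincer: How to trap a gradient flow. Conference on Learning Theory, PMLR 125, 940–960 (2020)

[5] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford: Lower bounds for finding stationary points I. Mathematical Programming 184, 71–120 (2020)

[6] S. Chewi, S. Bubeck, A. Salim: On the complexity of finding stationary points of smooth functions in one dimension. Algorithmic Learning Theory (2023). arXiv:2209.07513

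[7] G.N. Grapiglia, G.F.D. Stella: An adaptive Riemannian gradient method without function evaluations. Optimization Online, version of April 6, 2022

[8] M. Gromov: Partial Differential Relations. Springer (1986)

[9] A. Hollender, M. Zampetakis: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)

[10] E.M. Stein: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)

[11] S.A. Vavasis: Black-box complexity of local minimization. SIAM Journal on Optimization 3, 60–80 (1993)

[12] X. Wu, R. Ward, L. Bottou: WNGrad: Learn the learning rate in gradient descent. arXiv:1803.02865 (2018)

[13] H. Zhou, M. Sugiyama, T. Suzuki: Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791 (2026)

[14] H. Zhou, T. Suzuki: On the complexity of finding stationary points of p-th order Hölder smooth functions in one dimension. arXiv:2610.16295 (2026)

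[15] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
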